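\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\newtheorem{cor}{Corollary}
\def\E{{\rm E}}
\def\TV{{\rm TV}}
\def\osc{{\rm osc}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cR{\mathcal{R}}
\allowdisplaybreaks

\title{\large\bf Akaike information criterion for segmented regression\\ fitted to a smooth curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The penalty term of AIC is twice the bias of the maximum log-likelihood. In segmented regression, this bias is known to be linear in the number $m$ of change-points when the fitted model is true. We obtain its exact asymptotics when the true curve is smooth and $m$ grows with the sample size $n$. We assume an equally spaced design and Gaussian errors with known variance. For polynomial pieces with $p$ coefficients, the true curve is of class $C^{p+3}$ with a nonvanishing $p$-th derivative, and $m\to\infty$ is at most a small multiple of $(n/\log n)^{1/(2p+1)}$.

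For piecewise linear fits, the bias is asymptotic to $m^2$ as long as $m=o(n^{1/8})$, for every such curve and every noise level. Beyond this order it is asymptotic to a constant times $n^{1/3}m^{-2/3}$, so that larger models have smaller bias. One function, which does not depend on the curve, describes the whole range, whether or not continuity is imposed. The order $n^{1/8}$ is also the exact threshold for estimating the change-points of the best approximation with errors negligible against their spacing. For step functions we show, using a theorem of Otto, Palmieri and Wagner, that the bias is asymptotic to a constant times $n^{1/3}\log\min(m,n^{1/3}/m)$. We prove a law of the first type for every even $p$, and of the second type for discontinuous fits with every odd $p$.
\end{abstract}

\section{Introduction}\label{sec1}

Fitting straight lines to a series and reporting where they meet is a routine way to summarize a trend. In cancer surveillance it is known as joinpoint regression (Kim et al., 2000). The analyst seldom believes that the trend really consists of straight lines. The segments are an approximation, and more of them are used when there are more data. AIC (Akaike, 1973) is meant for comparing such approximations. The purpose of this paper is to find what its penalty term must be when the trend is in fact smooth.

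We consider observations
\begin{align}
y_i=f(x_i)+\sigma\epsilon_i,\qquad x_i=i/n,\qquad i\in\{1,\ldots,n\},
\label{model}
\end{align}
where the $\epsilon_i$ are independent standard Gaussian variables and $\sigma>0$ is known. We fit, by maximum likelihood, a function that is a polynomial with $p$ coefficients on each of $m+1$ segments, the $m$ change-points being estimated as well. Let $B_{n,m}$ be the bias of the maximum log-likelihood. The penalty term of AIC should be $2B_{n,m}$, and $B_{n,m}$ is also the number of degrees of freedom of the fit (Efron, 2004).

Existing evaluations of the bias keep $m$ fixed and suppose that the change-points are real. Building on Ninomiya (2015), Nakajima and Ninomiya (2025) treated correctly specified segmented generalized linear models. They obtained $p(m+1)$ for continuous curves and $3m+p(m+1)$ for curves with shrinking jumps. Gr{\o}nneberg, Hermansen and Hjort (2026) allow misspecification between the jumps of a step function, but the jumps themselves are genuine. In the spline literature it is customary to charge a constant, usually about three, per knot (Friedman and Silverman, 1989). Penalties of order $m\log(n/m)$, as in Lebarbier (2005), are designed to give oracle inequalities and do not evaluate the bias.

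For a smooth true curve, a single split point is known to follow the cube root asymptotics of Kim and Pollard (1990); see B\"uhlmann and Yu (2002), Banerjee and McKeague (2007), and Song, Banerjee and Kosorok (2016). The formula of Takeuchi (1976) covers misspecified regular models of fixed dimension. Examples also show that degrees of freedom can exceed the number of parameters and need not be monotone along nested models (Kaufman and Rosset, 2014; Janson, Fithian and Hastie, 2015). To our knowledge, even the order of $B_{n,m}$ has not been determined for a smooth curve and growing $m$.

We determine it, including the leading constant. Suppose that $f\in C^{p+3}$, that $f^{(p)}$ does not vanish, and that $m\to\infty$ is at most a small multiple of $(n/\log n)^{1/(2p+1)}$. This upper limit is the order at which the approximation error $nm^{-2p}$ balances a BIC-type penalty $m\log n$. For piecewise linear fits, with or without continuity, we prove that
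\begin{align*}
B_{n,m}\sim
\begin{cases}
m^2 & (m/n^{1/8}\to0),\\[1mm]
\displaystyle\frac{\kappa_2}{3}\Big\{\frac{n}{36\sigma^2}\Big(\int_0^1|f''|^{2/5}\Big)^5\Big\}^{1/3}m^{-2/3} & (m/n^{1/8}\to\infty),
\end{cases}
\end{align*}
and we identify the transition between the two cases. The values for a true model are $2m+2$ and $5m+2$. Thus the distinction between continuous and discontinuous fits disappears at leading order, and the bias rises to order $n^{1/4}$ and then falls. For step functions we prove that
\begin{align*}
B_{n,m}\sim\frac{8a_*}{3}\Big(\frac{n}{\sigma^2}\Big)^{1/3}\Big(\int_0^1|f'|^{2/3}\Big)\log\min\Big(m,\frac{n^{1/3}}{m}\Big).
\end{align*}
Here $\kappa_2$ and $a_*$ are positive absolute constants defined by variational problems.

The reason is that the change-points move collectively. Heuristically, if $\lambda$ is the order of the approximation error per segment, shifting a run of $K$ change-points by a fraction $u$ of their spacing costs only about $\lambda u^2/K$. If the best approximation is continuous, the noise offers a gain of about $\sigma(\lambda K)^{1/2}u$. The net gain is then $\sigma^2K^2$, until $u$ reaches one at $K\asymp(\lambda/\sigma^2)^{1/3}$. If the best approximation has jumps, the noise offers $\sigma(\lambda Ku)^{1/2}$. Every dyadic value of $K$ then gives the same gain per change-point, which produces the logarithm. This kind of balance is due to Larkin (1970), Imry and Ma (1975), and Fukuyama and Lee (1978) in the physics of disordered media. Our main technical contribution is a rigorous reduction of the likelihood to such a problem. In the case with jumps, the limiting problem was solved by Otto, Palmieri and Wagner (2025), and we use their theorem.

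Section \ref{sec2} gives the assumptions and the reduction. Section \ref{sec3} treats even $p$, for which the best approximation is continuous, and also examines the change-point estimators. Section \ref{sec4} treats odd $p$ and gives a penalty that does not require knowledge of $f$. Section \ref{sec5} discusses the results and their limits.

\section{Preparation}\label{sec2}

Fix $p\ge1$ and put $M=m+1$. For $0=\tau_0<\tau_1<\cdots<\tau_M=1$, let $S_\tau$ be the space of functions that are polynomials of degree less than $p$ on each $(\tau_{k-1},\tau_k]$. Let $\Theta^{\rm d}_m\subset\mathbb{R}^n$ consist of the vectors $(g(x_i))_i$ with $g\in S_\tau$ for some $\tau$, and let $\Theta^{\rm c}_m$ consist of those obtained from continuous $g$. The model $\Theta_m$ is as follows.
\begin{itemize}
\item For even $p$, it is any closed set with $\Theta^{\rm c}_m\subset\Theta_m\subset\Theta^{\rm d}_m$. This covers continuous fits, discontinuous fits, and fits with both types of change-points.
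\item For odd $p$, it is $\Theta^{\rm d}_m$.
\end{itemize}
Let $\mu=(f(x_i))_i$, and let $\hat\mu$ be a measurable minimizer of $\|y-\theta\|^2$ over $\Theta_m$. Writing $l$ for the log-likelihood and $\tilde y$ for an independent copy of $y$, the bias is
\begin{align*}
B_{n,m}=\E[l(\hat\mu;y)-l(\hat\mu;\tilde y)]=\sigma^{-1}\E[\epsilon^{\rm T}(\hat\mu-\mu)].
\end{align*}

\begin{asm}\label{asm1}
$f\in C^{p+3}[0,1]$, and $f^{(p)}$ has no zero in $[0,1]$.
\end{asm}

\begin{asm}\label{asm2}
$m=m_n\to\infty$ and $m^{2p+1}\log n\le c_0n$, where $c_0>0$ is a sufficiently small constant depending on $(f,p,\sigma)$.
\end{asm}

By symmetry we take $f^{(p)}>0$. Positive constants $c$ and $C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $(f,p,\sigma)$ unless indicated otherwise. Statements are for large $n$, and $\sim$ means that the ratio tends to one. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable, $\TV$ for total variation and $\osc$ for oscillation.

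Gaussian processes are taken in separable versions. By \emph{comparison} we mean the Sudakov--Fernique inequality: of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum. For this inequality, Dudley's entropy bound and Gaussian concentration, see Adler and Taylor (2007).

The scales of the problem are
\begin{align}
I=\int_0^1|f^{(p)}|^{\frac{2}{2p+1}},\quad
\lambda=\Big\{\frac{p!}{(2p)!}\Big\}^2n\Big(\frac{I}{M}\Big)^{2p+1},\quad
\alpha=\frac{\sigma}{p\sqrt\lambda},\quad
\Lambda=\alpha^{-2/3}.
\label{scales}
\end{align}
Assumption \ref{asm2} gives $\alpha^2\log n\le Cc_0$, so $\alpha\to0$ and $\Lambda\to\infty$.

We use a coordinate in which the best change-points are almost the integers; the corresponding knot density is classical (Burchard and Hale, 1975). Let $\chi$ be the inverse of $x\mapsto I^{-1}\int_0^x(f^{(p)})^{2/(2p+1)}$, and write $\tau_k=\chi(t_k/M)$ and $\ell_k=t_k-t_{k-1}$. The map
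\begin{align*}
(Ug)(s)=g(\chi(s/M))\{n\chi'(s/M)/M\}^{1/2}
\end{align*}
is an isometry from $L^2([0,1],n\,dx)$ onto $L^2[0,M]$. Let $r_\tau$ be the residual of the $L^2$ projection of $f$ on $S_\tau$, and put
\begin{align*}
R_t=\lambda^{-1/2}Ur_\tau,\qquad A(t)=\int_0^MR_t^2.
\end{align*}
Let $t^*$ minimize $A$, with corresponding $\tau^*$, $\ell_k^*$ and $R^*$. We measure departures from it by
\begin{align*}
u_k=t_k-t_k^*,\quad d_k=\ell_k-\ell_k^*,\quad
\cE(t)=\sum_kd_k^2(1+\ell_k)^{2p-1},\quad \nu(t)=\#\{k:\ell_k<\tfrac12\}.
\end{align*}
Let $v_t$ be the piecewise linear function with $v_t(t_k)=u_k$. Its slope on the $k$-th segment is $d_k/\ell_k$, the map $s\mapsto s-v_t(s)$ sends $t_k$ to $t_k^*$, and
\begin{align}
\max_k|u_k|\le\TV(v_t)=\sum_k|d_k|\le\{M\cE(t)\}^{1/2}.
\label{tv}
\end{align}
Let $P$ be the Legendre polynomial of degree $p$ on $[0,1]$ with $P(1)=1$. Then $P(0)=(-1)^p$, $\int_0^1P^2=1/(2p+1)$ and $\int_0^1P'^2=2p(p+1)$. Finally, let $H_\delta(x)$ equal $x^2$ for $|x|\le\delta$ and $2\delta|x|-\delta^2$ otherwise. The first two lemmas use standard methods and are proved in the Appendix.

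\begin{lem}\label{lem1}
Under Assumption \ref{asm1}, the following hold for large $M$.
\begin{itemize}
\item[(a)] There is a fixed function $\rho\in C^3([0,1]^3)$ with $\rho(z;a,a)=P(z)$ such that $R_t(t_{k-1}+z\ell_k)=\ell_k^p\,\rho(z;t_{k-1}/M,t_k/M)$ for $0<z\le1$.
\item[(b)] Uniformly in $k$, $\ell_k^*=1+O(M^{-2})$ and $t_k^*=k+O(M^{-1})$. If $p$ is even, $R^*$ is continuous.
\item[(c)] For each $\eta\in(0,1/2]$ there is $\delta\in(0,\eta]$ such that, for large $M$ and all $t$,
\begin{align*}
\{A(t)-A(t^*)\}/p\ge(1-\eta)\int H_\delta(v_t')+c\eta\cE(t)+c\nu(t),
\end{align*}
where $c$ does not depend on $\eta$. If $|v_t'|\le\delta$, the left-hand side is at most $(1+\eta)\int v_t'^2$.
\end{itemize}
\end{lem}

\begin{lem}\label{lem2}
The following hold with an absolute constant $C$ for all $K,M,\alpha>0$.
\begin{itemize}
\item[(a)] Let $Y$ be a centered Gaussian process and $e$ a nonnegative function on its index set. If $\vartheta\in\{1/4,1/2\}$ and $\E\sup_{e\le x}|Y|\le Kx^\vartheta$ for all $x>0$, then $\|\sup(|Y|-e)_+\|_2\le CK^{1/(1-\vartheta)}$.
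\item[(b)] Consider a family of triples $(v,w,e)$, where $v$ and $w$ are functions on $[0,M]$ that vanish at $0$ and satisfy $\TV(v)^2\le Me$ and $\TV(w)^2\le Me$. Put $d(v,w)^2=\int_0^M\min\{(v-w)^2,1\}$. Let $Z$ be a centered Gaussian process on these functions whose increments have standard deviation at most $d$. Then
\begin{align*}
\big\|\sup\{\alpha|Z(v)-Z(w)|-e\}_+\big\|_2\le
\begin{cases}
C\alpha^2KM&\text{if always }d(v,w)^2\le K^2e,\\
C\alpha^{4/3}K^{2/3}M&\text{if always }d(v,w)^2\le K^2M.
\end{cases}
\end{align*}
In particular, when $w=0$ the bound $C\min(\alpha^2M^2,\alpha^{4/3}M)$ holds.
\end{itemize}
\end{lem}

We obtain the bias from the function
\begin{align*}
G(s)=\E\max_{\theta\in\Theta_m}\{2s\,\epsilon^{\rm T}(\theta-\mu)-\|\theta-\mu\|^2\}+\lambda A(t^*).
\end{align*}
It is convex, and inserting $\hat\mu$ in the maximum shows that $2\sigma B_{n,m}$ is a subgradient at $s=\sigma$. Bounding this subgradient by difference quotients, we see that
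\begin{align}
\frac{G(s\sigma)}{G(\sigma)}\to\varphi(s)\ \text{ for }s\in[\tfrac12,2]
\quad\Longrightarrow\quad
\frac{2\sigma^2B_{n,m}}{G(\sigma)}\to\varphi'(1),
\label{convex}
\end{align}
provided that $G(\sigma)>0$ and $\varphi$ is differentiable at $1$. We choose $c_0$ so that the evaluations of $G$ below apply to all noise levels in $[\sigma/2,2\sigma]$.

Extend $P$ from $(0,1]$ with period one. Extend $R^*$ to $\mathbb{R}$ so that $R^*-P$ is continuous at $0$ and $M$ and constant on each side of $[0,M]$. For a standard Brownian motion $W$, define
\begin{align*}
X(v)=\int_0^MR^*(s-v(s))\,dW(s).
\end{align*}
Given $\eta$ and $\delta$ as in Lemma \ref{lem1}(c), divide $[0,M]$ into $N=\lfloor\delta M/2\rfloor$ blocks of length $L=M/N\in[2/\delta,3/\delta]$. A \emph{step path} is a vector $w=(w_0,\ldots,w_N)$ with $w_0=w_N=0$, identified with the function equal to $w_j$ on $[jL,(j+1)L)$. With $\Delta_j=w_{j+1}-w_j$, put
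\begin{align*}
D(w)=\frac1L\sum_j\Delta_j^2,\qquad D_1(w)=\frac1L\sum_jH_1(\Delta_j),\qquad \cK=\{w:\max_j|\Delta_j|\le1\}.
\end{align*}
Note that $\TV(w)^2\le MD(w)$. The next lemma is the reduction on which the theorems rest.

\begin{lem}\label{lem3}
Let $\zeta_n=\alpha^2M$ for even $p$ and $\zeta_n=\alpha^{4/3}M$ for odd $p$. Under Assumptions \ref{asm1} and \ref{asm2}, for each fixed $\eta\in(0,1/2]$,
\begin{align*}
\frac{G(\sigma)}{p\lambda}&\le\E\sup_w\Big\{2\alpha X(w)-(1-\eta)D_1(w)-c\eta\frac{\TV(w)^2}{M}\Big\}+C_\eta\zeta_n,\\
\frac{G(\sigma)}{p\lambda}&\ge\E\sup_{w\in\cK}\{2\alpha X(w)-(1+C\eta)D(w)\}-C_\eta\zeta_n.
\end{align*}
\end{lem}

\begin{proof}
\emph{Step 1: elementary bounds.} Identify $\mathbb{R}^n$ isometrically with the functions in $L^2([0,1],n\,dx)$ that are constant on the cells $((i-1)/n,i/n]$. Let $[g]$ be the function with value $g(x_i)$ on cell $i$. Put $\xi(g)=-\int Ug\,dW$, and realize $\epsilon_i$ as the value of $\xi$ at the indicator of cell $i$. Then $G(\sigma)=p\lambda\,\E\max_\theta\cL(\theta)$, where
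\begin{align*}
\cL(\theta)=\{2\sigma\xi(\theta-\mu)-\|\theta-\mu\|^2+\lambda A(t^*)\}/(p\lambda).
\end{align*}
Below, $\cR$ denotes a nonnegative random variable that does not depend on $\theta$, $t$ or $w$ and satisfies $\|\cR\|_2\le C_\eta\zeta_n$. Recall that $1/\lambda\asymp\alpha^2$.

On any interval $J$, integration by parts gives
\begin{align}
\Big|\int_Jg\,dW\Big|\le\{\sup|g|+\TV(g)\}\,\osc_JW.
\label{ibp}
\end{align}
Let $O_i$ be the oscillation of $x\mapsto\xi(1_{[0,x]})$ on cell $i$. If $|g|\le C$ and $g$ is $C$-Lipschitz within each cell, the same calculation gives
\begin{align}
\big|\|[g]\|^2-\|g\|^2\big|+|\xi([g]-g)|\lesssim1+n^{-1}\sum_iO_i,
\label{disc}
\end{align}
and the right-hand side is bounded in $L^2$. If $g$ also has jumps of bounded total size inside cells, we add $\max_iO_i$, whose $L^2$ norm is $O(\sqrt{\log n})$. This is needed only for odd $p$. There $\alpha^2\sqrt{\log n}\lesssim\zeta_n$, because $M\Lambda\gtrsim n^{1/(2p+1)}$.

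By Lemma \ref{lem1}(a), the supremum and the total variation of $R_t(s)-R^*(s-v_t(s))$ on segment $k$ are at most
\begin{align*}
\gamma_k=C\{|d_k|(1+\ell_k)^{p-1}+\max_j|u_j|/M\},
\end{align*}
and $\sum_k\ell_k\gamma_k^2\lesssim\cE(t)$ by \eqref{tv}. With $\omega_k=\ell_k^{-1/2}\osc_{[t_{k-1},t_k]}W$, \eqref{ibp} yields
\begin{align}
\Big|\int R_t\,dW-X(v_t)\Big|\lesssim\sum_k\gamma_k\ell_k^{1/2}\omega_k.
\label{template}
\end{align}
Let $\Omega=\sum_{j=1}^M(\osc_{[j-1,j]}W)^2$, so that $\|\Omega\|_2\lesssim M$. A unit interval meets a bounded number of segments with $\ell_k\ge1/2$, so the Cauchy--Schwarz inequality gives $\sum_{\ell_k\ge1/2}\omega_k^2\lesssim\Omega$. Hence, for any $\eta'>0$,
\begin{align}
\alpha\sum_{\ell_k\ge1/2}\gamma_k\ell_k^{1/2}\omega_k\le\eta'\cE(t)+C\alpha^2\Omega/\eta'.
\label{long}
\end{align}

\emph{Step 2: an upper bound for $\cL$.} Each $\theta\in\Theta_m^{\rm d}$ satisfies $\theta-\mu=[g]-[r_\tau]$ for some $\tau$ consisting of $m$ distinct design points and some $g\in S_\tau$. On a segment containing $n_k$ design points, we may take $g$ of degree less than $\min(p,n_k)$. By equivalence of norms on polynomials, $\sup|g|+\TV(g)\lesssim n_k^{-1/2}\|[g]\|_k$ there, where $\|\cdot\|_k$ is the norm on the segment.

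Since $n_k\asymp n\ell_k/M$, \eqref{ibp} gives $|\xi([g])|\lesssim(\sum_k\omega_k^2)^{1/2}\|[g]\|$. On each segment, $\int gr_\tau=0$ and $\sup|r_\tau|+\TV(r_\tau)\lesssim n_k/n$. Comparing sums with integrals, we get
\begin{align*}
|\langle[g],[r_\tau]\rangle|\lesssim\sum_k n^{-1}n_k^{1/2}\|[g]\|_k\le n^{-1/2}\|[g]\|.
\end{align*}
Maximizing over $\|[g]\|$ and applying \eqref{disc} to $r_\tau$, we obtain
\begin{align*}
\cL(\theta)\le2\alpha\int R_t\,dW-\frac{A(t)-A(t^*)}{p}+C\alpha^2\sum_k\omega_k^2+\cR.
\end{align*}
Now apply Lemma \ref{lem1}(c), \eqref{template}, and \eqref{long} with $\eta'$ a small multiple of $\eta$.

It remains to treat the segments with $\ell_k<1/2$, for which $\gamma_k\le C$. Together with the term $-c\nu(t)$, they contribute at most $M\{C(\alpha\bar\omega+\alpha^2\bar\omega^2)-c\}_+$, where $\bar\omega$ is the maximum of $\omega_k$ over the at most $n^2$ possible segments. The probability that $\bar\omega>x$ is at most $4n^2e^{-x^2/8}$, and $\alpha^2\log n\le Cc_0$. For small $c_0$, this contribution therefore has $L^2$ norm $O(Me^{-c/\alpha^2})$. Thus
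\begin{align}
\cL(\theta)\le2\alpha X(v_t)-(1-\eta)\int H_\delta(v_t')-c\eta\cE(t)+\cR.
\label{upper}
\end{align}

\emph{Step 3: a lower bound for $\max\cL$.} Given $w\in\cK$, let $\tilde v$ interpolate the points $(jL,w_j)$ linearly, and define $t$ by $t_k-\tilde v(t_k)=t_k^*$. Then $v_t$ interpolates $\tilde v$ at the $t_k$. Hence
\begin{align*}
|v_t'|\le1/L,\qquad \ell_k=1+O(1/L)\in[\tfrac12,2],\qquad \cE(t)\lesssim\int v_t'^2\le D(w).
\end{align*}
For odd $p$, take $\theta=[f-r_\tau]$. For even $p$, take $\theta=[f-r_\tau+g]\in\Theta_m^{\rm c}$, where $g$ is linear on each segment, vanishes on the first segment and at the right end of the others, and makes $r_\tau-g$ continuous.

To bound $g$, let $s_k$ be the slope of $v_t$ on segment $k$. As $\rho(z;a,a)$ does not depend on $a$, replacing $t^*$ by $t$ changes the factor $\rho$ in Lemma \ref{lem1}(a) by $O(|d_k|/M+\max_j|u_j|/M^2)$. Since $P(0)=P(1)=1$, both end values of $R_t(s)-R^*(s-v_t(s))$ on segment $k$ are
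\begin{align*}
ps_k\{1+O(1/L)\}+O(\max_j|u_j|/M^2).
\end{align*}
Moreover, $s_{k+1}=s_k$ unless $(t_{k-1},t_{k+1})$ contains a point $jL$. This happens for at most two $k$ for each $j$, and both slopes are then bounded by $(|\Delta_{j-1}|+|\Delta_j|)/L$. Since $R^*$ is continuous, the squared jumps of $R_t$ sum to $O(D(w)/L)$. Therefore $\|g\|^2\lesssim\eta\lambda D(w)$.

Also $g$ is orthogonal to $r_\tau$, $r_\tau-g$ is $C$-Lipschitz, and $|\xi(g)|\lesssim\|g\|\Omega^{1/2}$ by \eqref{ibp}. For either parity, Lemma \ref{lem1}(c) and \eqref{disc}--\eqref{long} now give
\begin{align}
\max_\theta\cL(\theta)\ge2\alpha X(v_t)-(1+C\eta)D(w)-\cR.
\label{lower}
\end{align}

\emph{Step 4: replacing $v_t$ by $w$.} In this step the constants may depend on $\eta$. In \eqref{upper}, put $w_j=v_t(jL)$ and $e=\cE(t)$. Then $\TV(w)^2\le Me$, and $\int H_\delta(v_t')\ge D_1(w)$ by Jensen's inequality and $L\delta\ge1$. In \eqref{lower}, put $e=D(w)$. Let $b_j$ be the supremum of $|v_t-w|$ on block $j$. In both cases,
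\begin{align}
\TV(v_t)^2+\TV(w)^2\lesssim Me,\qquad \sum_j\min(b_j^2,1)\lesssim e.
\label{blocks}
\end{align}
In the second case, this follows from $b_j\le|\Delta_{j-1}|+|\Delta_j|+|\Delta_{j+1}|$. In the first, a segment meets at most $2+\ell_k$ blocks, so $O(e)$ blocks meet a segment with $|d_k|>1/4$. Any other block meets $O(L)$ segments, each of which meets at most two blocks, and $b_j$ is at most the sum of their $|d_k|$.

It now suffices to show, for each fixed $\eta'>0$, that
\begin{align}
\E\sup\{2\alpha|X(v_t)-X(w)|-\eta'e\}\lesssim\zeta_n,
\label{coarse}
\end{align}
with a constant that may depend on $\eta'$. For even $p$, $R^*$ is bounded and Lipschitz, so \eqref{coarse} follows from \eqref{blocks} and the first bound of Lemma \ref{lem2}(b).

For odd $p$, $R^*$ is bounded and has bounded variation per unit length. Consider the indices with $e\le x$, and put $K=(Mx)^{1/2}$. The variance of $X(v_t)-X(w)$ is $O(\sum_j\min(b_j,1))=O(K)$. Bounding squared differences by absolute ones and integrating against $|dR^*|$, we also have
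\begin{align*}
\|X(v_t)-X(v_{t'})\|_2^2\lesssim\sum_k|u_k-u_k'|,\qquad \|X(w)-X(w')\|_2^2\lesssim\sum_j|w_j-w_j'|.
\end{align*}
The sequences $u$ and $w$ start at zero and have variation $O(K)$. Rounding them to multiples of $\varepsilon^2/M$ and counting increments gives an $O(\varepsilon)$-net of size $\{C(1+K/\varepsilon^2)\}^{2M}$. By Dudley's bound, the expected supremum of $|X(v_t)-X(w)|$ is $O((MK)^{1/2})=O(M^{3/4}x^{1/4})$. Lemma \ref{lem2}(a) gives \eqref{coarse}.
\end{proof}

The two bounds of Lemma \ref{lem3} will be matched by the following observation.

\begin{lem}\label{lem4}
If $Y(w)$ has period one in each of $w_1,\ldots,w_{N-1}$, then $\sup_w(Y-D_1)=\sup_\cK(Y-D)=\sup_w(Y-D)$.
\end{lem}

\begin{proof}
If $\Delta_i-\Delta_j>1$, replace $(\Delta_i,\Delta_j)$ by $(\Delta_i-1,\Delta_j+1)$. This leaves $Y$ unchanged, decreases $D$ strictly, and by convexity does not increase $D_1$. Only finitely many integer translates of $w$ have $D$ below a given level, so the procedure stops. The increments then differ by at most one and sum to zero. Hence the path is in $\cK$, where $D=D_1$.
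\end{proof}

\section{AIC when the best approximation is continuous}\label{sec3}

In this section $p$ is even. Let $\mathbb{W}$ be a white noise on $[0,\infty)\times[0,1]$. For a function $v$ on an interval $[0,T]$, put
\begin{align*}
V(v)=\int_0^T\!\!\int_0^1P(z-v(s))\,\mathbb{W}(ds,dz).
\end{align*}
Then $V(v)-V(w)$ has variance $\int\Gamma(v-w)$, where
\begin{align*}
\Gamma(x)=\int_0^1\{P(z)-P(z-x)\}^2dz\le\min\{2p(p+1)x^2,4\}.
\end{align*}
Let $H_0^1[0,T]$ be the space of absolutely continuous $v$ with $v(0)=v(T)=0$ and $\int v'^2<\infty$, and define
\begin{align*}
F_p(\beta)=\E\sup_{v\in H_0^1[0,1]}\Big\{2\beta V(v)-\int_0^1v'^2\Big\}.
\end{align*}
This function depends only on $p$. Variational problems of this form also describe the randomly forced Burgers equation (E, Khanin, Mazel and Sinai, 2000). Rescaling $s$ gives
\begin{align}
\E\sup_{v\in H_0^1[0,T]}\Big\{2\alpha V(v)-\int_0^Tv'^2\Big\}=\frac{F_p(\alpha T^{3/2})}{T}.
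\label{scaling}
\end{align}

\begin{lem}\label{lem5}
$F_p$ is finite, convex and differentiable on $(0,\infty)$, with $F_p>0$ and $F_p'>0$. There is $\kappa_p\in(0,\infty)$ such that
\begin{align*}
F_p(\beta)\sim\frac{p(p+1)}{3}\beta^2\quad(\beta\to0),\qquad F_p(\beta)\sim\kappa_p\beta^{4/3}\quad(\beta\to\infty).
\end{align*}
\end{lem}

\begin{proof}
Convexity is clear, and $0\le F_p(\beta)\lesssim\beta^{4/3}$ by Lemma \ref{lem2}(b). Integration by parts gives
\begin{align*}
\E\sup_v\Big\{2\beta\int v\,dW-\int v'^2\Big\}=\beta^2\,\E\int_0^1\Big(W-\int_0^1W\Big)^2=\frac{\beta^2}{6}.
\end{align*}
Comparison with the process $\{2p(p+1)\}^{1/2}\int v\,dW$ thus yields $F_p(\beta)\le p(p+1)\beta^2/3$. As $\beta\to0$, the covariances of $\{V(\beta v)-V(0)\}/\beta$ converge to those of this process. Restricting to finitely many $v$, and then letting them become dense, gives the matching lower bound. Positivity of $F_p$ and of its slope follows by convexity.

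By concatenating paths, \eqref{scaling} with $\alpha=1$ is superadditive in $T$. It is positive and $O(T)$, so its ratio to $T$ has a limit $\kappa_p\in(0,\infty)$.

For differentiability, note that the sets $\{\int v'^2\le x\}$ are compact in the uniform norm, that $\int v'^2$ is lower semicontinuous, and that $V$ is continuous on these sets by Dudley's bound. Since the supremum for $3\beta$ is finite, the maximizers for all parameters in $(0,2\beta)$ exist and lie in one such set, almost surely. It is therefore enough to show that the maximizer for a given $\beta$ is almost surely unique. The random supremum is then differentiable at $\beta$, and so is $F_p$ by monotone convergence of difference quotients.

We argue in the manner of Kim and Pollard (1990, Lemma 2.6). Expand $\mathbb{W}$ in an orthonormal basis $(\phi_i)$ of $L^2([0,1]^2)$. Given the other coefficients, the supremum is convex in the $i$-th coefficient, and hence almost surely differentiable at its realized value. All maximizers then share the value of $\iint\phi_i(s,z)P(z-v(s))\,ds\,dz$. As this holds for all $i$, they agree modulo one. Being continuous with $v(0)=0$, they coincide.
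\end{proof}

\begin{thm}\label{thm1}
Let $p$ be even and put $\beta=(M/\Lambda)^{3/2}$. Under Assumptions \ref{asm1} and \ref{asm2}, for every closed $\Theta_m$ with $\Theta_m^{\rm c}\subset\Theta_m\subset\Theta_m^{\rm d}$,
\begin{align}
B_{n,m}\sim m^2\,\frac{F_p'(\beta)}{2p\beta}.
\label{even}
\end{align}
In particular,
\begin{align*}
B_{n,m}\sim\frac{p+1}{3}m^2\quad\text{if }\frac{m^{2p+4}}{n}\to0,\qquad
B_{n,m}\sim\frac{2\kappa_p}{3p}m\Lambda\quad\text{if }\frac{m^{2p+4}}{n}\to\infty.
\end{align*}
\end{thm}

\begin{proof}
We have $\beta=\alpha M^{3/2}$ and $\beta^2\asymp m^{2p+4}/n$. Put $S=\min(\alpha^2M^2,\alpha^{4/3}M)$. Then $F_p(\beta)/M\asymp S$ by Lemma \ref{lem5}, and $\zeta_n=o(S)$. Fix a small $\eta$. We make three replacements in both bounds of Lemma \ref{lem3}.

First, let $X_P$ be defined as $X$, with $P$ in place of $R^*$. By Lemma \ref{lem1}, $R^*-P$ is $O(1/M)$. Its derivative is bounded, and is $O(1/M)$ outside neighborhoods of the integers of length $O(1/M)$. Hence the increment variances of $X-X_P$ on step paths are $O(d(w,w')^2/M)$. Lemma \ref{lem2}(b) allows us to replace $X$ by $X_P$ at the price of $c\eta\TV(w)^2/M$ inside the supremum and $o(S)$ outside it. The upper bound contains this term, and in the lower bound it is at most $c\eta D(w)$.

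Second, $X_P$ is periodic. By Lemma \ref{lem4}, both suprema may be taken over all step paths with cost $D$. The increment variance of $X_P$ on block $j$ lies between $(L-1)\Gamma(w_j-w_j')$ and $(L+1)\Gamma(w_j-w_j')$, whereas that of $V$ is $L\Gamma(w_j-w_j')$. By comparison, we may replace $X_P$ by $\{1+O(\eta)\}V$.

Third, we pass from step paths to $H_0^1[0,M]$. The linear interpolant $v$ of a step path $w$ has $\int v'^2=D(w)$. Conversely, for $v\in H_0^1[0,M]$, the path $w_j=v(jL)$ has $D(w)\le\int v'^2$. In both cases $\int(v-w)^2\le L^2\int v'^2$. By Lemma \ref{lem2}(b), we may exchange $V(v)$ and $V(w)$ at the price of $\eta\int v'^2$ inside the supremum and $C_\eta\alpha^2M$ outside it.

By \eqref{scaling}, both bounds now have the form
\begin{align*}
\{1+O(\eta)\}\,F_p(\{1+O(\eta)\}\beta)/M+o(S).
\end{align*}
Convexity and $F_p(2\beta)\lesssim F_p(\beta)$ show that $F_p(s\beta)/F_p(\beta)\to1$ as $s\to1$, uniformly in $\beta$. Letting $n\to\infty$ and then $\eta\to0$, we obtain
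\begin{align}
G(\sigma)\sim\frac{p\lambda F_p(\beta)}{M}=\frac{\sigma^2M^2F_p(\beta)}{p\beta^2}.
\label{Geven}
\end{align}

Take a subsequence along which $\beta\to\beta_\infty\in[0,\infty]$. By \eqref{Geven} at noise level $s\sigma$, the ratios $G(s\sigma)/G(\sigma)$ and $F_p(s\beta)/F_p(\beta)$ have the same limit $\varphi(s)$. This limit is $s^2$, $F_p(s\beta_\infty)/F_p(\beta_\infty)$ or $s^{4/3}$. By \eqref{convex} and its analogue for $F_p$, both $2\sigma^2B_{n,m}/G(\sigma)$ and $\beta F_p'(\beta)/F_p(\beta)$ tend to $\varphi'(1)>0$. Together with \eqref{Geven} and Lemma \ref{lem5}, this proves all the assertions.
\end{proof}

Since $m\Lambda\asymp n^{1/3}m^{-2(p-1)/3}$, the bias is largest when $m\asymp n^{1/(2p+4)}$. The same order marks a change in the behavior of the estimated change-points. Let $\hat\tau_1<\cdots<\hat\tau_m$ be design points in $(0,1)$, chosen measurably, such that $\hat\mu$ is the vector of values of a function in $S_{\hat\tau}$.

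\begin{thm}\label{thm2}
Under the conditions of Theorem \ref{thm1}, $\max_k|\hat\tau_k-\tau_k^*|=O_{\rm P}(m^{p+1}n^{-1/2})$. Moreover, $m\max_k|\hat\tau_k-\tau_k^*|\to0$ in probability if and only if $m^{2p+4}/n\to0$.
\end{thm}

\begin{proof}
Let $\hat t$ and $\hat u$ correspond to $\hat\tau$, and put $\cG=\cL(\hat\mu)-2\alpha X(0)$. By \eqref{upper}, and by \eqref{lower} with $w=0$, both for $\eta=1/2$,
\begin{align}
-\cR\le\cG\le2\alpha\{X(v_{\hat t})-X(0)\}-c\cE(\hat t)+\cR.
\label{sandwich}
\end{align}
Lemma \ref{lem2}(b) then gives $\|\cG\|_2+\|\cE(\hat t)\|_2\lesssim S$. By \eqref{tv}, $\max_k|\hat u_k|=O_{\rm P}(\beta)$. Since $|\hat\tau_k-\tau_k^*|\asymp|\hat u_k|/M$, this proves the rate and the sufficiency.

Suppose that $\max_k|\hat u_k|\to0$ in probability while $\beta$ is bounded away from zero along a subsequence. Along it, $\E\cG\asymp S\asymp\alpha^{4/3}M$ by \eqref{Geven}. For fixed $\varepsilon>0$, the event $\max_k|\hat u_k|>\varepsilon$ contributes $o(S)$ to $\E\cG$, by the Cauchy--Schwarz inequality. Its complement contributes at most $C\varepsilon^{2/3}\alpha^{4/3}M+o(S)$, by \eqref{sandwich} and the second bound of Lemma \ref{lem2}(b) with $K=\varepsilon$. For small $\varepsilon$ this is a contradiction.
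\end{proof}

\section{AIC when the best approximation is discontinuous}\label{sec4}

In this section $p$ is odd, so that $R^*$ has a jump of size $-2+O(1/M)$ at each $t_k^*$. Let $W_1,W_2,\ldots$ be independent two-sided standard Brownian motions. For $h\in\mathbb{R}^{K+1}$ write $|\nabla h|^2=\sum_{j=1}^K(h_j-h_{j-1})^2$, and put
\begin{align*}
Y_K=\max_{h:\,h_0=h_K=0}\Big\{\sum_{j=1}^{K-1}W_j(h_j)-|\nabla h|^2\Big\},\qquad Q(K)=\E Y_K.
\end{align*}
We use the homogenization theorem of Otto, Palmieri and Wagner (2025) in the following form: there is $a_*\in(0,\infty)$ such that
\begin{align}
Q(K)\sim a_*K\log K\qquad(K\to\infty).
\label{opw}
\end{align}
Their result is closely related to work of Leighton and Shor (1989) and Ding and Wirth (2023). By Brownian scaling, multiplying $|\nabla h|^2$ by $s>0$ multiplies $Y_K$ by $s^{-1/3}$ in distribution, so the normalization affects only the value of $a_*$. The same scaling gives
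\begin{align*}
\E\sup_{|\nabla h|^2\le x}\Big|\sum_jW_j(h_j)\Big|\le2\inf_{s>0}\{sx+s^{-1/3}Q(K)\}\lesssim Q(K)^{3/4}x^{1/4},
\end{align*}
and hence $\|Y_K\|_2\lesssim Q(K)$ by Lemma \ref{lem2}(a).

In our problem the noise acts like a Brownian motion only for displacements smaller than one segment. We therefore need two truncated versions of \eqref{opw}. Let $Q_-(N,T)$ be defined as $Q(N)$ under the restriction $\max_j|h_j|\le T$. Let $Q_+(N,T)$ be defined as $Q(N)$ with the $W_j$ replaced by independent stationary Brownian bridges $W_j^T$ of period $T$. These are centered Gaussian processes with variance $T/12$ and increment variance $x(1-x/T)$ at lag $x\in[0,T]$.

\begin{lem}\label{lem6}
As $\min(N,T)\to\infty$,
\begin{align*}
Q_+(N,T)&\le\{a_*+o(1)\}N\log\min(N,T),\\
Q_-(N,T)&\ge\{a_*-o(1)\}N\log\min(N,T).
\end{align*}
\end{lem}

\begin{proof}
Comparison gives $Q_+(N,T)\le Q(N)$, which suffices for the first bound if $N\le2T$. Otherwise, divide the $N$ steps into pieces of between $\lfloor T\rfloor$ and $2\lfloor T\rfloor$ steps. On a piece of $K$ steps with end heights $a$ and $a'$, write $h_j=a+j(a'-a)/K+g_j$, so that $|\nabla h|^2\ge|\nabla g|^2$. Apart from the noise at its ends, whose expected supremum is $O(\sqrt T)$, the piece contributes at most
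\begin{align*}
Y(a,a')=\max_{g:\,g_0=g_K=0}\Big\{\sum_{j=1}^{K-1}W_j^T\big(a+j(a'-a)/K+g_j\big)-|\nabla g|^2\Big\}.
\end{align*}
For fixed $(a,a')$, this has mean at most $Q(K)$ by comparison, and sub-Gaussian fluctuations with variance factor $KT$. It has period $KT$ in each argument. Rounding $a$ and $a'$ to integers changes it by at most $\sum_j\sup_{|x-x'|\le1}|W_j^T(x)-W_j^T(x')|$, which has mean $O(K\sqrt{\log T})$. A union bound over $O(K^2T^2)$ pairs therefore gives $\E\sup Y\le Q(K)+CK\sqrt{\log K}$. Summing over the pieces and using \eqref{opw} proves the first bound.

For the second, use pieces of between $K_0$ and $2K_0$ steps, where $K_0=\min(N,\lfloor T/\log^2T\rfloor)$, and set $h=0$ at their ends. On a piece of $K$ steps, impose $|\nabla h|^2\le K\log^2K$, which implies $|h_j|\le K\log K\le T$. Let $Y_K'$ be defined as $Y_K$ with cost $|\nabla h|^2/2$. The restriction lowers the maximum by at most $(Y_K'-\frac12K\log^2K)_+$, whose mean is at most $2\|Y_K'\|_2^2/(K\log^2K)=O(K)$. Now sum over the pieces, and use \eqref{opw} and $\log K_0\sim\log\min(N,T)$.
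\end{proof}

\begin{thm}\label{thm3}
Let $p$ be odd and $\Theta_m=\Theta_m^{\rm d}$. Under Assumptions \ref{asm1} and \ref{asm2},
\begin{align}
B_{n,m}\sim\frac{2^{11/3}a_*}{3p}\,m\Lambda\log\min(m,\Lambda).
\label{odd}
\end{align}
\end{thm}

\begin{proof}
Fix a small $\eta$. The process $X(w)$ is a sum of independent terms, one for each block. Consider the increment of one term between two heights at distance $x\le1/2$. A jump of $R^*$ separates the two arguments for a set of $s$ of measure $\{L+O(1)\}x$, and there the squared difference of the integrands is $4+O(1/M+x)$. Elsewhere it is $O(x^2)$. The increment variance is thus
\begin{align}
4Lx\{1+O(\eta+x)\}\quad(x\le1/2),\qquad O(L)\quad(x>1/2).
\label{incr}
\end{align}

For the upper bound, let $Z_j$ be further independent stationary Gaussian processes with covariance $e^{-x^2}$. Their increment variances are of order $\min(x^2,1)$. By \eqref{incr} and comparison, we may replace $X(w)$ in Lemma \ref{lem3} by
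\begin{align*}
2(1+C\eta)\sqrt L\sum_jW_j^1(w_j)+C\sqrt L\sum_jZ_j(w_j).
\end{align*}
By Lemma \ref{lem2}(b), the second sum and the term $-c\eta\TV(w)^2/M$ together contribute at most $C_\eta\zeta_n$. The first sum is periodic, so Lemma \ref{lem4} replaces $D_1$ by $D$.

For the lower bound, restrict to paths with $\max_j|w_j|\le\eta/2$, which belong to $\cK$. By \eqref{incr} and comparison, we may replace $X(w)$ by $2(1-C\eta)\sqrt L\sum_jW_j(w_j)$.

After taking out a factor $1+O(\eta)$, both suprema have cost $D(w)$ and noise coefficient $4\alpha'\sqrt L$, with $\alpha'=\{1+O(\eta)\}\alpha$. Substitute $w=h/T$, where $T=(4\alpha')^{-2/3}/L$. The two expectations become
\begin{align*}
(4\alpha')^{4/3}L\,Q_+(N,T)\qquad\text{and}\qquad(4\alpha')^{4/3}L\,Q_-(N,\eta T/2).
\end{align*}
For fixed $\eta$ we have $\log\min(N,T)\sim\log\min(M,\Lambda)\to\infty$, so $\zeta_n$ is negligible. Applying Lemma \ref{lem6} and then letting $\eta\to0$, we obtain
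\begin{align}
G(\sigma)\sim p\lambda\,a_*(4\alpha)^{4/3}M\log\min(M,\Lambda)=\frac{2^{8/3}a_*}{p}\sigma^2M\Lambda\log\min(M,\Lambda).
\label{Godd}
\end{align}
Hence $G(s\sigma)/G(\sigma)\to s^{4/3}$, and \eqref{convex} gives \eqref{odd}.
\end{proof}

In Theorems \ref{thm1} and \ref{thm3}, the curve enters only through $\lambda$, which can be estimated from the residual sums of squares ${\rm RSS}_m=\|y-\hat\mu\|^2$. With $m'=\lfloor M/2\rfloor-1$, put
\begin{align*}
\hat\lambda=\max\Big\{1,\ \frac{(2p+1)({\rm RSS}_{m'}-{\rm RSS}_m)}{(4^p-1)M}\Big\}.
\end{align*}
Let $\hat B_{n,m}$ be the right-hand side of \eqref{even} or \eqref{odd}, according to the parity of $p$, with $\hat\lambda$ in place of $\lambda$ in the definition of $\Lambda$. The resulting criterion is
\begin{align*}
{\rm AIC}=-2l(\hat\mu;y)+2\hat B_{n,m}.
\end{align*}

\begin{cor}
Under Assumptions \ref{asm1} and \ref{asm2}, $\hat B_{n,m}/B_{n,m}\to1$ in probability.
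\end{cor}

\begin{proof}
With $\cG=\cL(\hat\mu)-2\alpha X(0)$ as before,
\begin{align*}
{\rm RSS}_m=\sigma^2\|\epsilon\|^2+\lambda A(t^*)-p\lambda\{\cG+2\alpha X(0)\}.
\end{align*}
We have $\cG\ge-\cR$ by \eqref{lower}, and $\E\cG=o(M)$ by \eqref{Geven} or \eqref{Godd}. Hence $\cG+2\alpha X(0)=o_{\rm P}(M)$. Since $A(t^*)\sim M/(2p+1)$ and $\lambda M$ is proportional to $M^{-2p}$, it follows that $\hat\lambda/\lambda\to1$ in probability. This suffices for odd $p$. For even $p$, use also that $F_p'$ is positive, continuous, and asymptotic to a constant times a power at $0$ and at $\infty$.
\end{proof}

\section{Summary and discussion}\label{sec5}

When segments approximate a smooth curve, the bias of the maximum log-likelihood is not a sum of fixed charges for the change-points. Under our assumptions, each change-point costs of the order of $\min(m,\Lambda)$ degrees of freedom for even $p$, and $\Lambda\log\min(m,\Lambda)$ for odd $p$. For piecewise linear fits, the total is of order $n^{1/4}$ at $m\asymp n^{1/8}$, but only of order $n^{1/5}(\log n)^{2/15}$ at the upper end of the range. No penalty that is nondecreasing in $m$ can therefore be asymptotically equivalent to twice the bias throughout the range.

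Continuity remains decisive, as in Nakajima and Ninomiya (2025), but what matters here is the continuity of the best approximation. For even $p$, permitting jumps does not change the leading term. Theorem \ref{thm2} also bears on the interpretation of joinpoints fitted to such a trend. Once their number reaches order $n^{1/8}$, they cannot all be matched to the population joinpoints with errors negligible against a segment length.

The results have several limits. In the range considered, the bias is of smaller order than the approximation error. The theorems thus determine the correct penalty, but we make no claim that minimizing the corrected criterion selects $m$ optimally. We have not evaluated $F_p$, $\kappa_p$ or $a_*$ numerically, nor assessed the accuracy of the asymptotics for moderate $n$. The proofs do not cover zeros of $f^{(p)}$, such as inflection points when $p=2$. They also do not cover continuous fits with odd $p$, splines with continuous derivatives, random designs or generalized linear models.

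\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem1}}

(a) For $a,a'\in[0,1]$, put $a_z=a+z(a'-a)$ and $h_1(a,a')=\int_0^1\chi'(a_z)\,dz>0$. Then $h=\chi(a')-\chi(a)$ equals $(a'-a)h_1(a,a')$. By Taylor's formula, $f(\chi(a)+xh)$ for $x\in[0,1]$ is a polynomial of degree less than $p$ plus $h^pg(x)$, where
\begin{align*}
g(x)=\frac{x^p}{(p-1)!}\int_0^1(1-s)^{p-1}f^{(p)}(\chi(a)+sxh)\,ds.
\end{align*}
Let $\bar g$ be the residual of $g$ after projection on these polynomials in $L^2[0,1]$. The representation holds with the $C^3$ function
\begin{align*}
\rho(z;a,a')=\frac{(2p)!}{p!\,I^{p+1/2}}\,h_1(a,a')^p\,\chi'(a_z)^{1/2}\,\bar g\Big(\frac{z\,h_1(a,a_z)}{h_1(a,a')}\Big).
\end{align*}
When $a=a'$, we have $\bar g=f^{(p)}(\chi(a))P\,p!/(2p)!$ and $\chi'(a)^{p+1/2}f^{(p)}(\chi(a))=I^{p+1/2}$. Hence $\rho=P$.

(b) The function $q(a,a')=\int_0^1\rho^2dz$ is positive, symmetric and $C^3$, and equals $1/(2p+1)$ on the diagonal. Its gradient therefore vanishes on the diagonal. We have $A(t)=\sum_kJ(t_{k-1},\ell_k)$, where
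\begin{align*}
J(s,\ell)=\ell^{2p+1}q(s/M,(s+\ell)/M).
\end{align*}
Thus $J\asymp\ell^{2p+1}$ and $|\partial_sJ|\lesssim J/M$. With $J_0(\ell)=\ell^{2p+1}/(2p+1)$, expansion about the diagonal shows, for bounded $\ell$, that
\begin{align}
\partial_\ell(J-J_0),\ \partial_\ell^2(J-J_0)=O(M^{-2}),\qquad
\partial_sJ,\ \partial_s^2J,\ \partial_s\partial_\ell J=O(M^{-3}).
\label{derivs}
\end{align}

By orthogonality, the residual on a segment has at least $p$ interior zeros. By Rolle's theorem it has no other zero on the closed segment. In particular $\rho(1;a,a')$ is bounded away from zero for $a\le a'$. The derivative of the approximation error with respect to the right end point is the squared residual there, so $\partial_\ell J\asymp\ell^{2p}$. The count of zeros also shows that splitting a segment strictly reduces the error. Hence a minimizer of $A$ over the closed simplex has distinct points, and satisfies
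\begin{align}
\partial_\ell J(t_k^*,\ell_{k+1}^*)-\partial_\ell J(t_{k-1}^*,\ell_k^*)=\partial_sJ(t_k^*,\ell_{k+1}^*).
\label{station}
\end{align}
Taking $t_k=k$ shows that $A(t^*)\lesssim M$, so the absolute values of the right-hand sides have a bounded sum. Since $\min_k\ell_k^*\le1$, all $\ell_k^*$ are bounded. Summing \eqref{station} again and using \eqref{derivs}, we find that the numbers $(\ell_k^*)^{2p}$ differ by $O(M^{-2})$. As the $\ell_k^*$ have average one, the two estimates follow.

Stationarity in $t_k$ can also be written as $R^*(t_k^*-)^2=R^*(t_k^*+)^2$. For even $p$ both limits are $1+O(1/M)$, so they are equal.

(c) By stationarity, $A(t)-A(t^*)$ is the sum over $k$ of the remainders in the first-order expansions of $J(t_{k-1},\ell_k)$ about $(t_{k-1}^*,\ell_k^*)$. If $\ell_k$ exceeds a large constant, denote this remainder by $T_k$; it is at least $c\ell_k^{2p+1}$. Otherwise, by \eqref{derivs}, the remainder equals
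\begin{align*}
T_k+O(d_k^2/M+u_{k-1}^2/M^3),\qquad T_k=2p\,d_k^2\int_0^1(1-x)(\ell_k^*+xd_k)^{2p-1}dx.
\end{align*}
By \eqref{tv}, $A(t)-A(t^*)=\sum_kT_k+O(\cE(t)/M)$. In all cases $T_k\ge c\,d_k^2(1+\ell_k)^{2p-1}$.

The integral of $H_\delta(v_t')$ over segment $k$ is at most $\min(d_k^2/\ell_k,\,2\delta|d_k|)$. Take $\delta$ small, and distinguish two cases.
\begin{itemize}
\item If $|d_k|\le\sqrt\delta$, then $\ell_k\ge1/2$ and $T_k=p(d_k^2/\ell_k)\{1+O(\sqrt\delta)\}$. So $(1-\eta/2)T_k$ is at least $(1-\eta)p$ times the integral.
\item If $|d_k|>\sqrt\delta$, the integral is at most $2\sqrt\delta\,d_k^2\le T_k/(4p)$. Also $T_k/4\ge c$ when $\ell_k<1/2$.
\end{itemize}
In both cases at least $\eta T_k/2$ is left over. This provides the term $c\eta\cE(t)$ and absorbs $O(\cE(t)/M)$. Finally, if $|v_t'|\le\delta$, the first case applies to every $k$, and $\sum_kd_k^2/\ell_k=\int v_t'^2$ gives the upper bound.

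\subsection*{Proof of Lemma \ref{lem2}}

(a) Put $x_0=K^{1/(1-\vartheta)}$ and $S_j=\sup_{e\le2^jx_0}|Y|$. By Gaussian concentration, $(\E S_j^8)^{1/8}\le C\,\E S_j\le C2^{j\vartheta}x_0$. We have
\begin{align*}
\sup(|Y|-e)_+\le S_0+\sum_{j\ge1}(S_j-2^{j-1}x_0)_+\le S_0+\sum_{j\ge1}\frac{S_j^4}{(2^{j-1}x_0)^3}.
\end{align*}
The $L^2$ norm of the right-hand side is at most $Cx_0\sum_{j\ge0}2^{(4\vartheta-3)j}\le Cx_0$.

(b) Add $(0,0,0)$ to the family. The functions occurring with $e\le x$ have variation at most $(Mx)^{1/2}$, and each is a difference of two monotone functions bounded by this number. The $\varepsilon$-entropy of monotone functions with values in $[0,1]$, in $L^2$ of a probability measure, is at most $C/\varepsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Hence our functions have $\varepsilon$-entropy at most $CM\sqrt x/\varepsilon$ in $L^2[0,M]$, and this norm dominates $d$. If $d(v,w)\le r$ for all triples with $e\le x$, Dudley's bound gives
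\begin{align*}
\E\sup_{e\le x}|Z(v)-Z(w)|\le C\int_0^r(M\sqrt x/\varepsilon)^{1/2}d\varepsilon\le C(Mr\sqrt x)^{1/2}.
\end{align*}
Take $r=K\sqrt x$ or $r=K\sqrt M$ and apply (a). When $w=0$, the two conditions hold with $K=M$ and $K=1$, respectively.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Adler, R. J. and Taylor, J. E. (2007). \emph{Random Fields and Geometry}. Springer.
\item Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. In \emph{Second International Symposium on Information Theory}, 267--281.
\item Banerjee, M. and McKeague, I. W. (2007). Confidence sets for split points in decision trees. \emph{Ann. Statist.} 35, 543--574.
\item B\"uhlmann, P. and Yu, B. (2002). Analyzing bagging. \emph{Ann. Statist.} 30, 927--961.
\item Burchard, H. G. and Hale, D. F. (1975). Piecewise polynomial approximation on optimal meshes. \emph{J. Approx. Theory} 14, 128--147.
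\item Ding, J. and Wirth, M. (2023). Correlation length of the two-dimensional random field Ising model via greedy lattice animal. \emph{Duke Math. J.} 172, 1781--1811.
\item E, W., Khanin, K., Mazel, A. and Sinai, Ya. (2000). Invariant measures for Burgers equation with stochastic forcing. \emph{Ann. of Math.} 151, 877--960.
\item Efron, B. (2004). The estimation of prediction error: covariance penalties and cross-validation. \emph{J. Amer. Statist. Assoc.} 99, 619--632.
\item Friedman, J. H. and Silverman, B. W. (1989). Flexible parsimonious smoothing and additive modeling. \emph{Technometrics} 31, 3--21.
\item Fukuyama, H. and Lee, P. A. (1978). Dynamics of the charge-density wave. I. Impurity pinning in a single chain. \emph{Phys. Rev. B} 17, 535--541.
\item Gr{\o}nneberg, S., Hermansen, G. and Hjort, N. L. (2026). Estimation, inference and model selection for jump regression models. arXiv:2602.21663.
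\item Imry, Y. and Ma, S.-K. (1975). Random-field instability of the ordered state of continuous symmetry. \emph{Phys. Rev. Lett.} 35, 1399--1401.
\item Janson, L., Fithian, W. and Hastie, T. J. (2015). Effective degrees of freedom: a flawed metaphor. \emph{Biometrika} 102, 479--485.
\item Kaufman, S. and Rosset, S. (2014). When does more regularization imply fewer degrees of freedom? Sufficient conditions and counterexamples. \emph{Biometrika} 101, 771--784.
\item Kim, H.-J., Fay, M. P., Feuer, E. J. and Midthune, D. N. (2000). Permutation tests for joinpoint regression with applications to cancer rates. \emph{Stat. Med.} 19, 335--351.
\item Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.} 18, 191--219.
\item Larkin, A. I. (1970). Effect of inhomogeneities on the structure of the mixed state of superconductors. \emph{Sov. Phys. JETP} 31, 784--786.
\item Lebarbier, E. (2005). Detecting multiple change-points in the mean of Gaussian process by model selection. \emph{Signal Process.} 85, 717--736.
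\item Leighton, T. and Shor, P. (1989). Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. \emph{Combinatorica} 9, 161--187.
\item Nakajima, K. and Ninomiya, Y. (2025). Akaike information criterion for segmented regression models. arXiv:2506.08760.
\item Ninomiya, Y. (2015). Change-point model selection via AIC. \emph{Ann. Inst. Statist. Math.} 67, 943--961.
\item Otto, F., Palmieri, M. and Wagner, C. (2025). On minimizing curves in a Brownian potential. arXiv:2503.12471.
\item Song, R., Banerjee, M. and Kosorok, M. R. (2016). Asymptotics for change-point models under varying degrees of mis-specification. \emph{Ann. Statist.} 44, 153--182.
\item Takeuchi, K. (1976). Distribution of information statistics and a criterion of model fitting (in Japanese). \emph{Suri-Kagaku} 153, 12--18.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
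\end{list}

\end{document}
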